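# ORDER CONTINUOUS EQUIVARIANT SANDWICH THEOREMS: NON-AMENABLE GROUPS AND THE ROLE OF ρ-SPACES, WITH APPLICATIONS TO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a group $G$ act on an Archimedean vector lattice $X$ and on a Dedekind complete vector lattice $R$. We give a necessary and sufficient condition for an order continuous equivariant affine operator to fit between a concave and a convex equivariant operator, in two cases: $R$ has an equivariant mean and $X$ is arbitrary; or $X$ is $\sigma$-universally complete, $R$ is a $\rho$-space and $G$ is arbitrary. This extends a sandwich theorem of Boccuto. We also answer negatively his problem on arbitrary Dedekind complete ranges: every infinite group has a counterexample, even among super Dedekind complete lattices with the $d$-property. For a family of ranges built from Maharam submeasures, the $\rho$-space hypothesis turns out to be necessary as well as sufficient. Duality, Farkas and Kuhn-Tucker-type results follow.

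*Mathematics Subject Classification:* 46A22, 46A40, 43A07, 28A60, 46N10.

*Keywords:* vector lattice, order continuous operator, sandwich theorem, amenability, $\rho$-space, Maharam submeasure, Fenchel duality, Farkas theorem.

## 1. Introduction

Sandwich theorems are the form of the Hahn-Banach principle on which subdifferential calculus and duality in convex programming rest. For vector lattice-valued convex operators they were studied by Zowe [20]. Invariant extension theorems of this kind go back to Silverman [17], and invariant and equivariant sandwich theorems were given by Boccuto [2, 3]. The main result of [4], Theorem 3.2, produces an operator which is also order continuous. Besides local order boundedness and an interiority condition, it assumes that the group $G$ is amenable, that the domain $X$ is super Dedekind complete with the $d$-property and, in the equivariant case, that the range $R$ is a $\rho$-space. The equivariant problem for an arbitrary Dedekind complete $R$ is stated as open in [4, Section 3].

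In this paper we examine these three assumptions. Theorem 3.4 gives a necessary and sufficient condition for the sandwich conclusion in two situations. In the first, $X$ is any Archimedean vector lattice and $R$ has an equivariant mean. This contains the theorem of [4], read as in Remark 1 (a), and no weaker assumption on $(G,R)$ works for all $X$ (Theorem 3.6). In the second, $X$ is $\sigma$-universally complete, $R$ is a $\rho$-space, and **the group is arbitrary**. This covers both examples of domains listed in [4], namely $\mathbb R^{\mathbb N}$ and $L^0(\mu)$.

We then settle the open problem. For a free ergodic probability-preserving action of a countably infinite amenable group, we consider the space $L^0$ over the product of the invariant measure with a Maharam submeasure. The sandwich theorem holds for this range **if and only if it is a $\rho$-space** (Theorem 3.7). With Talagrand's submeasure [18], we deduce that every infinite group, in particular $\mathbb Z$, has a counterexample satisfying all the hypotheses of [4] on the domain and on the operators (Corollary 3.8).

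Averaging by means is classical, and equivariant means are the lattice counterpart of Zimmer's amenable actions [19] and Hamana's equivariant injectivity [10]. Lemma 3.3 is a sublinear analogue of Kwapień's description of the operators on $L^0$ [13]. The closest negative result is due to Kechris and Miller [12]: a Baire measurable assignment of means to the classes of a countable Borel equivalence relation forces generic smoothness. In that setting, non-amenable groups were played against hyperfiniteness already in [6]. However, the lattices of functions modulo meager sets on perfect Polish spaces lack the $d$-property, so they lie outside the framework of [4]. Our construction exploits instead a failure of Fubini's theorem for submeasures, a phenomenon which goes back to Christensen (see also [9]).

## 2. Preliminaries

We refer to [1, 15] for vector lattices. Throughout, $X$ is an Archimedean vector lattice, $R$ is a Dedekind complete vector lattice, and $G$ is a group acting on both by lattice automorphisms. A function $U$ with invariant domain is *equivariant* iff $U(gx)=gU(x)$. Invariant functions correspond to the trivial action on $R$. We do not require $R\subset X$.

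A Dedekind complete lattice is *super Dedekind complete* iff every supremum is the supremum of a countable subset. The lattice $X$ has the *$d$-property* iff, whenever $a_{i,j}\downarrow_j0$ for every $i\in\mathbb N$, some sequence $(a_{i,k(i)})_i$ is order bounded. It is *$\sigma$-universally complete* iff it is Dedekind $\sigma$-complete and every disjoint sequence in $X^+$ is order bounded.

The lattice $R$ is a *$\rho$-space* iff its points are separated by the order continuous real functionals defined on order dense ideals (see [4, 14]). Passing to carriers gives the equivalent form used here: every nonzero band contains a nonzero band isomorphic to an order dense ideal of $L^0(\mu)$, for some probability $\mu$.

A *lattice seminorm* is a sublinear map $N:X\to R$ such that $|x|\le|x'|$ implies $N(x)\le N(x')$. It is *order continuous* iff $r_\alpha\downarrow0$ implies $N(r_\alpha)\downarrow0$. For $n\ge1$ consider the band
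$$R_n(N)=\{N(x_0)\wedge\dots\wedge N(x_n):\ x_0,\dots,x_n\in X^+\text{ pairwise disjoint}\}^d ,$$
where $^d$ denotes the disjoint complement. We say that $N$ has *locally finite rank* iff no nonzero element of $R$ is disjoint from all the $R_n(N)$.

Let $\mathcal L_{\mathrm{oc},G}(X,R)$ be the space of order continuous equivariant linear operators. A *$G$-pair* $(U,V)$ consists of two convex equivariant $R$-valued functions on nonempty convex invariant sets $D(U),D(V)\subset X$. For $L\in\mathcal L_{\mathrm{oc},G}(X,R)$ put $U^c(L)=\bigvee_{x\in D(U)}(L(x)-U(x))$, when this exists. We denote by $\partial U(x_0)$ the set of $L\in\mathcal L_{\mathrm{oc},G}(X,R)$ with $L(x-x_0)\le U(x)-U(x_0)$ on $D(U)$.

We call $U$ *locally order bounded at* $\overline x$ iff for every $r\in X^+$ there is $\delta>0$ such that $\overline x+[-\delta r,\delta r]\subset D(U)$ and $U$ is bounded above on this set. We call $U$ *order upper semicontinuous at* $\overline x$ iff, for every net $r_\alpha\downarrow0$, $U$ is defined and bounded above on some $\overline x+[-r_{\alpha_0},r_{\alpha_0}]$, and
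$$\bigwedge_{\alpha\ge\alpha_0}\ \bigvee_{|x|\le r_\alpha}U(\overline x+x)=U(\overline x).$$
Taking the sequence $r/n$, we see that the second property implies the first.

**Remark 1.** (a) The inclusion $\overline x+[-\delta r,\delta r]\subset D(U)$ is not written in the definition in [4], but it is used in formula (5) there, and it cannot be omitted. Indeed, let $X=L^0[0,1]$, $R=\mathbb R$, and $U(c)=c=-V(c)$ on the constants. The sandwich conclusion would give a nonzero order bounded functional on $L^0[0,1]$, and there is none. We always read [4] with this inclusion.

(b) If $X$ is super Dedekind complete with the $d$-property, a convex $U$ which is locally order bounded at $\overline x$ is order upper semicontinuous there. Given $r_\alpha\downarrow0$, choose increasing indices $\alpha_j$ with $r_{\alpha_j}\downarrow0$. The $d$-property for $(i\,r_{\alpha_j})_{i,j}$ gives $w$ and $k(i)$ with $r_{\alpha_{k(i)}}\le w/i$. If $U\le\gamma$ on $\overline x+[-\delta w,\delta w]$, then for $i\delta\ge1$ and $|x|\le w/i$ convexity gives $U(\overline x+x)\le U(\overline x)+(\gamma-U(\overline x))/(i\delta)$.

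Let $l_b(G,R)$ be the space of order bounded functions $f:G\to R$, with the action $(g\cdot f)(h)=g\,f(g^{-1}h)$. An *equivariant mean* is an equivariant linear map $M:l_b(G,R)\to R$ with $M(f)\le\bigvee_hf(h)$ for all $f$. For finite $G$ the arithmetic mean is one. The next fact is essentially contained in [17] and [3].

**Proposition 2.1.** *Let $G$ be amenable. If $G$ acts trivially on $R$, or $R$ is a $\rho$-space, then $R$ has an equivariant mean.*

*Proof.* Let $m$ be a left invariant mean on $\ell^\infty(G)$. Suppose the action is trivial, and let $f$ be a finite sum of functions $g_i\cdot f_i-f_i$. Represent as $C(Z)$ the ideal generated by a common bound of the $|f_i|$. For $z\in Z$ we have $(\bigvee_hf(h))(z)\ge m(h\mapsto f(h)(z))=0$. By Kantorovich's theorem (Theorem 3.1 below), the zero operator on the space of such sums extends to the required $M$.

If $R$ is a $\rho$-space, each principal ideal $R_u$ is the Banach dual of its order continuous dual $R_u^\times$ [7]. For $f$ with values in $[-u,u]$, define $M(f)\in R_u$ by $\chi(M(f))=m(\chi\circ f)$, $\chi\in R_u^\times$. This does not depend on $u$, since functionals in $R_v^\times$ restrict to $R_u^\times$ when $u\le v$. The map $M$ is linear, positive and preserves constants. Finally, for $\chi\in R_{gu}^\times$ we have $\chi(M(g\cdot f))=m(\chi\circ g\circ f)=\chi(gM(f))$. □

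A *Maharam submeasure* on a measurable space $(Y,\Sigma)$ is a monotone subadditive function $\varphi:\Sigma\to[0,\infty)$ such that $\varphi(A_n)\to0$ whenever $A_n\downarrow\emptyset$. It is countably subadditive and continuous along monotone sequences. It is *uniformly exhaustive* iff for each $\varepsilon>0$ there is a finite bound on the size of disjoint families of sets with $\varphi\ge\varepsilon$. We use the following known results.

**Theorem 2.2.** (a) (Kalton and Roberts [11]) *A uniformly exhaustive Maharam submeasure has the same null sets as some finite countably additive measure.*

(b) (Talagrand [18, Theorem 1.2], with (a) and the Loomis-Sikorski representation) *There is a Maharam submeasure which is not uniformly exhaustive.*

(c) (Dye [8], Ornstein and Weiss [16]) *Any two ergodic measure-preserving actions of countable amenable groups on non-atomic standard probability spaces are orbit equivalent.*

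For a Maharam submeasure $\psi$ and a countable set $I$, let $L^0(\psi;\ell^1(I))$ be the lattice of measurable $\ell^1(I)$-valued functions modulo $\psi$-null sets. We write $\|x\|\in L^0(\psi)$ for the pointwise norm.

**Remark 2.** This lattice is Dedekind $\sigma$-complete, and disjoint families of non-null sets are countable. Hence it is super Dedekind complete. It also has the $d$-property. Indeed, if $a_{i,j}\downarrow_j0$, then $\|a_{i,j}\|\downarrow_j0$ a.e., so we can choose $k(i)$ with $\psi\{\|a_{i,k(i)}\|>2^{-i}\}<2^{-i}$. By the Borel-Cantelli argument, $\sum_ia_{i,k(i)}$ converges a.e. in $\ell^1(I)$.

## 3. The main results

We first recall the Hahn-Banach-Kantorovich theorem (see [1]).

**Theorem 3.1.** *Let $P$ be an $R$-valued sublinear operator on a real vector space. Every linear operator on a subspace, dominated there by $P$, has a linear extension $L\le P$ to the whole space.*

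The next two lemmas will replace amenability.

**Lemma 3.2.** *Let $G$, $X$, $R$ be arbitrary, and let $N:X\to R$ be an equivariant lattice seminorm of locally finite rank. Then every equivariant sublinear operator $P\le N$ has an equivariant linear minorant.*

*Proof.* Every sublinear $Q\le P$ satisfies $Q(x)\ge-P(-x)$. So a chain of equivariant sublinear minorants of $P$ has a pointwise infimum, which is again equivariant and sublinear. By Zorn's lemma there is a minimal equivariant sublinear $Q\le P$. It suffices to show that $W(x)=Q(x)+Q(-x)\ge0$ vanishes identically.

Fix $n\ge1$ and let $\pi$ be the projection onto $R_n(N)$. This band is invariant, so $\pi$ commutes with $G$. Put
$$\Phi(x)=Q(x)-\frac1{n+1}\,\pi W(x).$$
We claim that
$$\sum_{i=1}^m\Phi(x_i)\ge0\quad\text{whenever}\quad\sum_{i=1}^mx_i=0.\tag{1}$$
On the complementary band this is the subadditivity of $Q$. For the component in $R_n(N)$, let $X_u$ be the ideal generated by $u=\sum|x_i|$. We may suppose $\pi N(u)\ne0$, and we represent the ideal generated by $\pi N(u)$ as $C(Z)$. Fix $z\in Z$ and put
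$$\nu(x)=(\pi N(x))(z),\qquad q(x)=(\pi Q(x))(z),\qquad x\in X_u.$$
Since $|q(x)-q(x')|\le\nu(x-x')$, $q$ defines a sublinear functional on the normed lattice $E=X_u/\ker\nu$.

If $e_0,\dots,e_n\in X_u^+$ represent disjoint elements of $E$, then the elements $(e_i-\sum_{j\ne i}e_j)^+$ are disjoint and represent the same classes. By the definition of $R_n(N)$, $\nu$ vanishes on one of them. So the Archimedean lattice $E$ has no $n+1$ disjoint nonzero elements, and hence $\dim E\le n$ (see [15, § 26]).

Now $q$ is the support function of a compact convex set $K\subset E^*$. The centroid $\ell$ of $K$, taken in its affine hull, satisfies the classical inclusion $-(K-\ell)\subset n(K-\ell)$ of Minkowski and Radon (see [5]). Therefore
$$q(x)+q(-x)\le(n+1)\big(q(x)-\ell(x)\big),$$
that is, $(\pi\Phi(x))(z)\ge\ell(x)$. Summing over the $x_i$ and letting $z$ vary, we get (1).

By (1), the infimum
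$$Q'(x)=\bigwedge\Big\{\sum_{i=1}^m\Phi(x_i):\ m\in\mathbb N,\ \sum_{i=1}^mx_i=x\Big\}$$
exists, since $-\Phi(-x)$ is a lower bound. The operator $Q'$ is sublinear and equivariant, and $Q'\le\Phi\le Q$. Minimality gives $\pi W=0$. As this holds for every $n$, we obtain $W=0$. □

**Lemma 3.3.** *If $X$ is $\sigma$-universally complete and $R$ is a $\rho$-space, then every lattice seminorm $N:X\to R$ has locally finite rank.*

*Proof.* Suppose not. After composing $N$ with a band projection, we may assume that $R$ is an order dense ideal of $L^0(\mu)$, with $\mu$ a probability, and that $R_n(N)=\{0\}$ for all $n$.

Put $S(x)=\{N(x)>0\}$. For a finite disjoint set $F\subset X^+$ put $c_F=\sum_{x\in F}1_{S(x)}$. For an ideal $J\subset X$, let $d_J$ be the essential supremum of the $c_F$ with $F\subset J^+$, and let $\alpha(J)=\mu\{d_J=\infty\}$. Our assumption says that $\alpha(X)=1$. We need two facts.

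3.3.1) *The functions $c_F$, $F\subset J^+$, are directed upwards.*

Given $F$ and $F'$, let $u$ be the sum of all their members. Consider the finite Boolean algebra generated by the band projections of these members, and let $F''$ consist of the elements $\pi u$, where $\pi$ runs over its atoms. Each $x\in F$ is dominated by the sum of those $\pi u$ which lie in the band of $x$. So $S(x)$ is covered by the corresponding sets $S(\pi u)$. Distinct members of $F$ use distinct atoms, whence $c_F\le c_{F''}$. Likewise $c_{F'}\le c_{F''}$.

3.3.2) *If $J=J'+J''$, then $d_J\le d_{J'}+d_{J''}$.*

Indeed, each $x\in J^+$ is a sum of positive elements $x'\in J'$, $x''\in J''$, and $S(x)\subset S(x')\cup S(x'')$.

Now we claim:

3.3.3) *If $\alpha(J)>1/2$, there is $x\in J^+$ with $\mu(S(x))>1/4$ and $\alpha(J\cap\{x\}^d)>1/2$.*

Choose $m$ with $\alpha(J)-1/m>1/2$, and $n$ with $m(1-1/m)^n<1/2$. By 3.3.1) there is $F\subset J^+$ with $\mu\{c_F\ge n\}>1/2$. Colour the members of $F$ independently and uniformly with $m$ colours. If $c_F(\omega)\ge n$, then with probability greater than $1/2$ all colours occur among the $x\in F$ with $\omega\in S(x)$. So for some colouring this happens on a set of measure greater than $1/4$.

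Let $x_i$ be the sum of the members of colour $i$. The $x_i$ are disjoint and $\mu(S(x_i))>1/4$. Put $J_i=J\cap\{x_i\}^d$. For $i\ne j$ we have $J=J_i+J_j$, so by 3.3.2) the $m$ sets $\{d_J=\infty,\ d_{J_i}<\infty\}$ are disjoint up to null sets. One of them has measure at most $1/m$, and the corresponding $x_i$ proves 3.3.3).

Iterating 3.3.3) from $J=X$, we get a disjoint sequence $(x_k)$ in $X^+$ with $\mu(S(x_k))>1/4$. After multiplying by scalars, $\mu\{N(x_k)\ge k\}>1/4$. If $w$ is an upper bound of this sequence, then $\mu\{N(w)\ge k\}>1/4$ for all $k$, which is impossible. □

**Theorem 3.4 (Sandwich theorem).** *Let $(U,V)$ be a $G$-pair, and assume one of the following conditions:*

3.4.1) *$R$ has an equivariant mean;*

3.4.2) *$X$ is $\sigma$-universally complete and $R$ is a $\rho$-space.*

*Then the following are equivalent.*

(i) *There are $L_0\in\mathcal L_{\mathrm{oc},G}(X,R)$ and a $G$-fixed $u_0\in R$ such that*
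$$L_0-u_0\le U\ \text{ on }D(U),\qquad L_0-u_0\ge-V\ \text{ on }D(V).$$

(ii) *There is an equivariant order continuous lattice seminorm $N:X\to R$ such that*
$$U(x_1)+V(x_2)+N(x_1-x_2)\ge0\quad\text{for all }x_1\in D(U),\ x_2\in D(V).$$

*Both statements hold if $U+V\ge0$ on $D(U)\cap D(V)$ and*

3.4.3) *$U$ or $V$ is order upper semicontinuous at some $\overline x\in D(U)\cap D(V)$.*

*Moreover, without 3.4.1) and 3.4.2), (ii) implies (i) whenever $N$ has locally finite rank.*

*Proof.* For $L_0\in\mathcal L_{\mathrm{oc},G}(X,R)$, the existence of $u_0$ as in (i) is equivalent to
$$L_0(x_1-x_2)\le U(x_1)+V(x_2)\quad\text{for all }x_1\in D(U),\ x_2\in D(V).\tag{2}$$
Indeed, given (2) one takes $u_0=U^c(L_0)$, which is $G$-fixed, and the converse follows by subtraction. In particular (i) implies (ii), with $N(x)=|L_0|(|x|)$.

For the rest of the proof we use the invariant convex cone
$$C=\{t\,(x_1-x_2,\ r):\ t\ge0,\ x_1\in D(U),\ x_2\in D(V),\ r\ge U(x_1)+V(x_2)\}\subset X\times R.$$
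Assume (ii). Then $r\ge-N(w)$ for $(w,r)\in C$. So
$$P(x)=\bigwedge\{r+N(x-w):(w,r)\in C\}$$
exists and satisfies $-N\le P\le N$. The operator $P$ is sublinear and equivariant, and $P(x_1-x_2)\le U(x_1)+V(x_2)$. Thus any linear $L_0\le P$ satisfies (2). It is also order continuous, because $|L_0|(r)\le N(r)$ for $r\in X^+$. It remains to find an equivariant one.

If $N$ has locally finite rank, we apply Lemma 3.2. By Lemma 3.3, this covers case 3.4.2). In case 3.4.1), let $M$ be an equivariant mean, take a linear $L_1\le P$ by Theorem 3.1, and put $f_x(h)=hL_1(h^{-1}x)$. Then $-P(-x)\le f_x(h)\le P(x)$ and $f_{gx}=g\cdot f_x$. So $L_0(x)=M(f_x)$ is an equivariant linear minorant of $P$.

Finally, assume $U+V\ge0$ and 3.4.3). We prove (ii), and by symmetry we may suppose that 3.4.3) holds for $U$. The cone $C$ projects onto $X$, and $(0,r)\in C$ implies $r\ge0$. So $x\mapsto\bigwedge\{r:(x,r)\in C\}$ is a well-defined sublinear operator. By Theorem 3.1, the set $\mathcal S$ of all linear operators satisfying (2) is nonempty (this is the classical sandwich theorem, cf. [20]). The set $\mathcal S$ is stable under $L\mapsto gLg^{-1}$, and
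$$L(x)\le U(\overline x+x)+V(\overline x)\quad\text{for }L\in\mathcal S,\ \overline x+x\in D(U).\tag{3}$$
By (3) and local order boundedness, the supremum
$$N(x)=\bigvee\{L(x'):L\in\mathcal S,\ |x'|\le|x|\}=\bigvee_{L\in\mathcal S}|L|(|x|)$$
exists. It is an equivariant lattice seminorm, and it satisfies the inequality in (ii) because $\mathcal S\neq\emptyset$. If $r_\alpha\downarrow0$, then (3) and upper semicontinuity along the net $(nr_\alpha)_\alpha$ give
$$n\bigwedge_\alpha N(r_\alpha)\le U(\overline x)+V(\overline x)\quad\text{for every }n\in\mathbb N.$$
Hence $N$ is order continuous. □

By Proposition 2.1 and Remark 1, case 3.4.1) contains [4, Theorem 3.2], both in its invariant and in its equivariant form. The next result extends [4, Theorems 3.3–3.5] in the same way.

**Theorem 3.5 (Duality and Moreau-Rockafellar formula).** *Let $(U,V)$ be a $G$-pair satisfying 3.4.3), and assume 3.4.1) or 3.4.2).*

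(a) *If $r=\bigwedge\{U(x)+V(x):x\in D(U)\cap D(V)\}$ exists, then $r$ is the maximum of $-U^c(L)-V^c(-L)$ over those $L\in\mathcal L_{\mathrm{oc},G}(X,R)$ for which both conjugates exist.*

(b) *For every $x_0\in D(U)\cap D(V)$ we have $\partial(U+V)(x_0)=\partial U(x_0)+\partial V(x_0)$. In particular, $x_0$ minimizes $U+V$ if and only if $\partial U(x_0)\cap(-\partial V(x_0))\ne\emptyset$.*

*Proof.* (a) The element $r$ is $G$-fixed. Theorem 3.4 for $(U-r,V)$ gives, by (2), an $L$ with $U^c(L)+V^c(-L)\le-r$. The opposite inequality holds for every admissible $L$.

(b) The inclusion "$\supset$" is clear. Suppose that 3.4.3) holds for $U$, and let $S\in\partial(U+V)(x_0)$. Then $r=(U+V-S)(x_0)$ is the minimum of an equivariant function, so it is $G$-fixed. Apply Theorem 3.4 to $(U,V-S-r)$. Taking first $x_2=x_0$ and then $x_1=x_0$ in (2), we get $L_0\in\partial U(x_0)$ and $S-L_0\in\partial V(x_0)$. □

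When $X$ is arbitrary, condition 3.4.1) cannot be weakened.

**Theorem 3.6.** *Fix the action of $G$ on $R$. Suppose that statement (i) of Theorem 3.4 holds for every $X$ and every $G$-pair satisfying $U+V\ge0$ and 3.4.3). Then $R$ has an equivariant mean.*

*Proof.* Let $X$ be the lattice of finitely supported real functions on the $G$-set $l_b(G,R)$. The map $Sx=\sum_fx(f)f$ is an equivariant linear surjection onto $l_b(G,R)$. Put $U(x)=\bigvee_h(Sx)(h)$ and $V(x)=U(-x)$. Order intervals of $X$ are finite-dimensional and $U(x)\le\sum_f|x(f)|\bigvee_h|f(h)|$, so $U$ is order upper semicontinuous at $0$. We obtain an equivariant linear $L_0\le U$. It vanishes on $\ker S$, so $L_0=M\circ S$, and $M$ is an equivariant mean. □

We turn to the problem posed in [4]. An *obstruction for* $(G,R)$ consists of:

- a super Dedekind complete vector lattice $X$ with the $d$-property, containing $R$ as a band, with a faithful action of $G$ extending the action on $R$;
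- an equivariant sublinear operator $U:X\to R$, order bounded on order intervals, which has no equivariant linear minorant.

Given an obstruction, put $V(x)=U(-x)$. Then $X$, $U$, $V$ satisfy all the hypotheses of [4, Theorem 3.2]. Its conclusion fails even if order continuity is not required, since (2) with $x_2=0$ would give $L_0\le U$.

Let $G$ act on a standard probability space $(T,\lambda)$ preserving $\lambda$, and let $\varphi$ be a Maharam submeasure on $(Y,\Sigma)$. For $A$ in the product $\sigma$-algebra of $T\times Y$ put
$$\psi(A)=\int_T\varphi(\{y:(t,y)\in A\})\,d\lambda(t).$$
The integrand is measurable by the monotone class theorem, and $\psi$ is a Maharam submeasure by dominated convergence. It is invariant under $(t,y)\mapsto(gt,y)$, so $G$ acts on $L^0(\psi)$ by $(gf)(gt,y)=f(t,y)$.

**Theorem 3.7.** *Let $G$ be countably infinite and amenable, let its action on $(T,\lambda)$ be free and ergodic, and let $R=L^0(\psi)$. The following are equivalent:*

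(i) *$R$ is a $\rho$-space;*

(ii) *$R$ has an equivariant mean;*

(iii) *there is no obstruction for $(G,R)$;*

(iv) *$\varphi$ is uniformly exhaustive.*

*Proof.* Proposition 2.1 gives (i)⇒(ii). Theorem 3.4 and Remark 1 (b) give (ii)⇒(iii). If (iv) holds and $\mu$ is the measure from Theorem 2.2 (a), then $R=L^0(\lambda\times\mu)$, so (i) holds. We now assume that (iv) fails and construct an obstruction.

By Theorem 2.2 (c) we may suppose that $T$ is a conull Borel subset of $\{0,1,2\}^{\mathbb N}$, that $\lambda$ is the uniform product measure, and that the orbit of each $t\in T$ consists of all sequences differing from $t$ in finitely many digits. We write $t|n$ for the word formed by the first $n$ digits of $t$.

Since (iv) fails, there is $\varepsilon>0$ such that for every $n\ge0$ the set $Y$ can be partitioned into $3^n$ sets of submeasure at least $\varepsilon$. So there are measurable maps $\theta_n:Y\to\{0,1,2\}^n$ all of whose fibres have submeasure at least $\varepsilon$. Hence
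$$A_n=\{(t,y):\theta_n(y)=t|n\}\quad\text{satisfies}\quad\psi(A_n)\ge\varepsilon.\tag{4}$$
For $j=0,1,2$, let $\sigma_{n,j}t$ be obtained from $t$ by replacing its $(n+1)$-th digit with $j$. We let $\sigma_{n,j}$ act on $T\times Y$ through the first variable. For every measurable $A$,
$$\psi(\sigma_{n,j}^{-1}A)\le3\psi(A).\tag{5}$$

3.7.1) *A cocycle with values in a free group.* Let $\Gamma$ be the free group on $a_1,a_2$, with identity $a_0=e$. For finite words $\tau$ define $w(\tau,y)\in\Gamma$ by $w(\emptyset,y)=e$ and
$$w(\tau j,y)=w(\tau,y)\,w(\theta_n(y),y)^{-1}a_j^{-1},\qquad\tau\in\{0,1,2\}^n,\ j\in\{0,1,2\}.$$
If $t$ and $t'$ agree beyond the $n$-th digit, put
$$c(t',t,y)=w(t'|n,y)\,w(t|n,y)^{-1}.$$
The factor appended in the recursion depends only on $n$, $j$ and $y$. So $c$ does not depend on the choice of $n$. It is measurable, and $c(t'',t',y)\,c(t',t,y)=c(t'',t,y)$. If $(t,y)\in A_n$, then $w((t|n)j,y)=a_j^{-1}$, and therefore
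$$c(\sigma_{n,0}t,\sigma_{n,j}t,y)=a_j\qquad\text{for }(t,y)\in A_n,\ j=1,2.\tag{6}$$

3.7.2) *The lattice and the operator.* For $j=1,2$ let $f_j:\Gamma\to\{0,1\}$ be the indicator of the reduced words ending with the letter $a_j$. The difference $f_j(\gamma a_j)-f_j(\gamma)$ is $0$ if $\gamma$ ends with $a_j^{\pm1}$, and is $1$ otherwise. Thus
$$\sum_{j=1}^2\big(f_j(\gamma a_j)-f_j(\gamma)\big)\ge1\quad\text{for all }\gamma\in\Gamma.\tag{7}$$
Let $I=(\Gamma\times\{1,2\})\cup\{*\}$. The group $\Gamma$ acts on $\ell^1(I)$ by permuting the unit vectors: $\gamma\delta_{\beta,j}=\delta_{\gamma\beta,j}$ and $\gamma\delta_*=\delta_*$. The functional
$$p(\xi)=\sup_{\gamma\in\Gamma}\ \sum_{\beta,j}f_j(\gamma\beta)\,\xi(\beta,j),\qquad\xi\in\ell^1(I),$$
is sublinear and $\Gamma$-invariant, and $|p(\xi)|\le\|\xi\|_1$. By (7), the vector $\eta=\sum_{j=1}^2(\delta_{a_j,j}-\delta_{e,j})$ satisfies $p(-\eta)\le-1$.

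Let $X=L^0(\psi;\ell^1(I))$, and define
$$(gx)(gt,y)=c(gt,t,y)\,x(t,y),\qquad U(x)=p\circ x.$$
By the cocycle identity, this is an action of $G$ by lattice automorphisms. The coordinate $*$ is an invariant band, which we identify with $R$; the action on it is the given one, and is faithful. By Remark 2, $X$ is super Dedekind complete with the $d$-property. The operator $U$ is sublinear and equivariant, and $|U(x)|\le\|x\|$.

3.7.3) *$U$ has no equivariant linear minorant.* Suppose that $L$ is one. We regard vectors of $\ell^1(I)$ as constant functions and put $k_{\beta,j}=L(\delta_{\beta,j})$. From $L(-\eta)\le U(-\eta)\le-1$ we get
$$\sum_{j=1}^2(k_{a_j,j}-k_{e,j})\ge1\quad\text{a.e.}\tag{8}$$
Since $|L(x)|\le\|x\|$, we have $L(x)=L(x')$ a.e. on $\{x=x'\}$. On the set $\{(gt,y):c(gt,t,y)=\gamma\}$ the function $g\delta_{\beta,j}$ equals $\delta_{\gamma\beta,j}$. So $gk_{\beta,j}=L(g\delta_{\beta,j})=k_{\gamma\beta,j}$ a.e. on this set. There are only countably many $g,\gamma,\beta,j$. Hence, for $(t,y)$ outside a single null set and for all $t'$ in the orbit of $t$,
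$$k_{c(t',t,y)\beta,\,j}(t',y)=k_{\beta,j}(t,y).\tag{9}$$

Put $h_j=k_{e,j}$. By (5), preimages of null sets under $\sigma_{n,j}$ are null. So (6) and (9) give $k_{a_j,j}\circ\sigma_{n,0}=h_j\circ\sigma_{n,j}$ a.e. on $A_n$. Composing (8) with $\sigma_{n,0}$, we obtain
$$\sum_{j=1}^2\big(h_j\circ\sigma_{n,j}-h_j\circ\sigma_{n,0}\big)\ge1\quad\text{a.e. on }A_n,\ \text{for every }n.\tag{10}$$

Let $\mathcal A$ be the algebra generated by the products of cylinders of $T$ with sets of $\Sigma$. The sets which can be approximated by members of $\mathcal A$ in the pseudometric $\psi(A\triangle A')$ form a monotone class, so every measurable set can be so approximated. Hence there are $\mathcal A$-simple functions $h_1',h_2'$ such that
$$B_j=\{|h_j-h_j'|\ge1/4\}\quad\text{satisfies}\quad\psi(B_j)<\varepsilon/12,\qquad j=1,2.$$
For large $n$ the $h_j'$ do not depend on the $(n+1)$-th digit of $t$. The left side of (10) is then less than $1$ outside the four sets $\sigma_{n,j}^{-1}B_j$ and $\sigma_{n,0}^{-1}B_j$, $j=1,2$. So these sets cover $A_n$ up to a null set, and (5) gives $\psi(A_n)<\varepsilon$. This contradicts (4). □

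**Corollary 3.8.** *For a group $G$, there is an obstruction for some $(G,R)$ if and only if $G$ is infinite. In particular, for every infinite amenable group, [4, Theorem 3.2] becomes false when the $\rho$-space hypothesis is deleted.*

*Proof.* A finite group has an equivariant mean on every $R$, so it has no obstruction.

Suppose that $G$ is not amenable. Let $B$ be the unit ball of $\ell^\infty(G)$, on which $G$ acts by left translation. Take $X=\ell^1(B\cup\{*\})$, $R=\mathbb R\delta_*$ and $U(x)=\sup_g\sum_{f\in B}x(f)f(g)$. As in the proof of Theorem 3.6, an invariant linear minorant of $U$ would give an invariant mean on $G$. So this is an obstruction.

Suppose that $G$ is infinite and amenable, and choose a countably infinite subgroup $G_0$. Apply Theorem 3.7 to a Bernoulli shift of $G_0$ and to the submeasure of Theorem 2.2 (b). Let $U_0:X_0\to R_0$ be the obstruction constructed there. Let $X$ consist of the functions $F:G\to X_0$ which vanish outside countably many cosets $gG_0$ and satisfy $F(gh)=h^{-1}F(g)$ for $h\in G_0$. Define $R$ from $R_0$ in the same way, and put
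$$(gF)(g')=F(g^{-1}g'),\qquad U(F)=U_0\circ F.$$
The action is faithful, and $U$ is sublinear, equivariant and order bounded on order intervals.

As a lattice, $X$ is the countably supported part of a power of $X_0$, so it is super Dedekind complete. A double sequence involves only countably many coordinates. If $k_m(i)$ witnesses the $d$-property in the $m$-th of them, then $k(i)=\max_{m\le i}k_m(i)$ witnesses it in $X$.

For $x\in X_0$ let $F_x\in X$ be supported on $G_0$, with $F_x(e)=x$. Then $hF_x=F_{hx}$ for $h\in G_0$. If $L\le U$ were linear and $G$-equivariant, $x\mapsto L(F_x)(e)$ would be a $G_0$-equivariant linear minorant of $U_0$, which is impossible. □

**Remark 3.** The necessity of the $\rho$-space condition is asserted only for the ranges in Theorem 3.7. We do not know whether it can be dropped from 3.4.2).

## 4. Applications to Optimization Problems

We deduce multiplier rules for convex inequality constraints, of the type given in [4, Section 4] for amenable groups.

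**Assumptions 4.1.** Let $X$ be super Dedekind complete with the $d$-property, and assume 3.4.1) or 3.4.2). Let $D$ be a convex invariant subset of a real vector space on which $G$ acts linearly. Let $U_0:D\to R$ and $H:D\to X$ be convex and equivariant, and assume the constraint qualification

4.1.1) for every $r\in X^+$ there are $x\in D$ and $\delta>0$ with $H(x)\le-\delta r$.

Finitely many constraints are covered by replacing $X$ with $X^q$. For $X=L^0(\mu)^q$ and $R=L^0(\nu)$, with $\mu,\nu$ $\sigma$-finite, no assumption on $G$ is involved.

**Problem I.** Find $x_0\in D$ with $H(x_0)\le0$ and $U_0(x_0)=\min\{U_0(x):x\in D,\ H(x)\le0\}$.

**Theorem 4.2 (Farkas theorem).** *Under Assumptions 4.1, suppose that $U_0(x)\ge0$ whenever $x\in D$ and $H(x)\le0$. Then there is a positive $\Lambda\in\mathcal L_{\mathrm{oc},G}(X,R)$ with $U_0(x)+\Lambda(H(x))\ge0$ for all $x\in D$.*

*Proof.* For $w\in\mathcal Y=H(D)+X^+$ put
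$$v(w)=\bigwedge\{U_0(x):x\in D,\ H(x)\le w\}.$$
To see that this infimum exists, choose $x'$ and $\delta$ with $H(x')\le-\delta|w|$. If $H(x)\le w$, then $H\big((\delta x+x')/(1+\delta)\big)\le0$, and so $U_0(x)\ge-U_0(x')/\delta$.

The function $v$ is convex, equivariant and decreasing, and $v(0)\ge0$. If $H(x)\le-\delta r$, then $v$ is defined and at most $U_0(x)$ on $[-\delta r,\delta r]$. By 4.1.1) and Remark 1 (b), $v$ is order upper semicontinuous at $0$.

Apply Theorem 3.4 to $v$ and the zero function on $\{0\}$. By (2), there is $L_0\in\mathcal L_{\mathrm{oc},G}(X,R)$ with $L_0\le v$ on $\mathcal Y$. For $w\ge0$ we have $nL_0(w)\le v(nw)\le v(0)$ for all $n$, so $\Lambda=-L_0$ is positive. Finally, $U_0(x)\ge v(H(x))\ge-\Lambda(H(x))$. □

**Corollary 4.3 (Kuhn-Tucker theorem).** *Under Assumptions 4.1, if $x_0$ solves Problem I, there is a positive $\Lambda_0\in\mathcal L_{\mathrm{oc},G}(X,R)$ such that*
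$$U_0(x_0)+\Lambda(H(x_0))\le U_0(x_0)+\Lambda_0(H(x_0))\le U_0(x)+\Lambda_0(H(x))$$
*for all $x\in D$ and all positive linear $\Lambda:X\to R$.*

*Proof.* The optimal value $U_0(x_0)$ is $G$-fixed. Theorem 4.2 for $U_0-U_0(x_0)$ gives $\Lambda_0$ with $U_0+\Lambda_0\circ H\ge U_0(x_0)$ on $D$. Evaluating at $x_0$ yields $\Lambda_0(H(x_0))=0$, and both inequalities follow. □
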